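# Sharp Confidence Levels for Significant Bits Measured Against the Sample Mean or Median

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic arithmetic assesses a floating-point program by comparing randomly perturbed runs with a reference value. The Bernoulli estimator of Sohier et al. declares a bit significant with probability $p$ when all $n$ runs agree with the reference up to that bit. For a fixed reference, the risk of a false declaration is at most $p^n$. In practice, the reference is often the mean of the same runs, and this bound then fails.

In this paper, we give an exact formula for the risk of any continuous, symmetric and monotone empirical reference, on a dense class of output distributions. For the mean, the worst risk over all distributions is of order $\sqrt\lambda\,p^n$, where $\lambda=n(1-p)/p$, whenever $p\ge2/3$ and $\lambda\ge1$. It is equivalent to $\sqrt{2\lambda/\pi}\,p^n$ as $p\to1$ and $\lambda\to\infty$, whereas Wilks' classical bound is $(1+\lambda)p^n$. For odd $n$ and fractional bit counts, we compute the worst risk of the median exactly, and prove that it is minimal among the above references that commute with reflections. Finally, giving up one bit and adding three runs restores the nominal confidence for the mean.

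## 1 Introduction

Stochastic arithmetic replaces rounding errors with random perturbations, so that the output of a program becomes a random variable. This variable need not be normal, and each sample costs a complete execution. It is therefore important to know how many samples a distribution-free statement requires.

Sohier, de Oliveira Castro, Févotte, Lathuilière, Petit and Jamond [S+18] answer this question for a reference chosen independently of the samples: $\lceil\ln\alpha/\ln p\rceil$ runs give probability $p$ at confidence level $1-\alpha$. Since the exact result is rarely known, they also propose the empirical mean as a reference, and use it with the same rule in their case studies. The trials are then dependent, because every run pulls the reference towards itself.

We ask how much confidence is lost in this way, and which empirical reference loses the least. One might expect a negligible loss, since each run has weight $1/n$ in the mean. In fact the risk can be multiplied by an unbounded factor. Up to a constant, this factor is the square root of the one incurred by fitting both ends of an interval to the sample.

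Section 2 reviews earlier work. Section 3 formulates the problem and summarizes the results. Section 4 proves the exact formula and applies it to the median. Section 5 deals with the mean, and Section 6 discusses the remaining limitations.

## 2 Background on Distribution-Free Estimation

Throughout, $X_1,\dots,X_n$ are independent outputs with common law $\nu$, with $n\ge2$, and $\hat\mu$ is their mean. For $0<p<1$ we write
$$h=\frac{1-p}{p},\qquad \lambda=nh .$$

### 2.1 The Bernoulli estimator

Given a reference value $T$, bit $s$ is *significant with probability $p$* if $\nu\{x:|x-T|<2^{-s}\}\ge p$. It *passes the test* if $|X_i-T|<2^{-s}$ for all $i$. The estimator $\hat s_B$ of [S+18, §5] is the largest integer rank that passes. Fractional ranks are also considered in [S+18, §6.2].

### 2.2 Tolerance intervals

This test produces a tolerance interval in the sense of Wilks [Wil41, Wil42]. For continuous laws, the half-line ending at the sample maximum has mass less than $p$ with probability $p^n$. For the interval between the sample extremes, this probability is $(1+\lambda)p^n$. The latter bounds the risk for any reference, and it is the best bound we know of in the literature for the mean or the median.

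Campi and Garatti [CG08] extend these formulas to convex programs with $d$ fitted variables, where the risk grows like $\lambda^{d-1}p^n$. On this scale, our result places the mean at $d=3/2$. Wald and Wolfowitz [WW46] treat intervals centered at $\hat\mu$ for normal laws, and Walsh [Wal62] improves on Wilks for symmetric laws.

In conformal prediction, the same type of guarantee is called training-conditional coverage. Liang and Barber [LB23] establish it for stable algorithms that reuse their data. Their bounds are far more general than ours, but lose a term of order at least $n^{-1/2}$ in coverage. They therefore do not reach the regime of interest here, where $1-p$ is close to $1/n$.

### 2.3 Synthetic example: a three-valued output

Let the output take the values $x_0-2^{-s}$, $x_0$, $x_0+2^{-s}$ with probabilities $w$, $1-2w$, $w$, where $1-p<w<1/2$. Suppose the sample misses an outer value. Then every run is at distance less than $2^{-s}$ from $\hat\mu$, while the missed value is not. Bit $s$ thus passes the test without being significant. As $w$ decreases to $1-p$, the probability of this event tends to
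$$2p^n-(2p-1)^n. \tag{1}$$
For $p=0.99$ and the $n=299$ runs prescribed for a 5% risk, (1) is about 9.7%.

## 3 Risk of an Empirical Reference

### 3.1 Definitions

**Definition 1.** An *empirical reference* is a continuous function $T:\mathbb R^n\to\mathbb R$ that is symmetric in its arguments and nondecreasing in each. It is *equivariant* if $T(t-x_1,\dots,t-x_n)=t-T(x_1,\dots,x_n)$ for all $t$ and $x$.

The mean, the median, trimmed means and the midrange are equivariant. We also write $T$ for $T(X_1,\dots,X_n)$, and set $\rho=\max_i|X_i-T|$.

**Definition 2.** The *risk* and the *worst risk* of $T$ are
$$R(T,\nu)=\mathbb P\big(\nu[T-\rho,T+\rho]<p\big),\qquad R^*(T)=\sup_\nu R(T,\nu).$$

The risk is exactly the probability that some real rank $s$ passes the test without being significant with respect to the computed reference. Relative errors lead to the same event whenever $T\ne0$. Upper bounds on $R$ apply in particular to integer ranks.

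### 3.2 Summary of the results

**For a general empirical reference**, the excess of the risk over $p^n$ is governed by the probability that a single run moves the reference across the midpoint of an interval of mass $p$ (Theorem 1).

**For the median** of an odd number of runs, the worst risk is exactly
$$p^n\Big(1+\lambda\tbinom{n-1}{(n-1)/2}2^{1-n}\Big),$$
and no equivariant empirical reference does better (Theorem 2).

**For the mean**, the worst risk is of order $\sqrt\lambda\,p^n$ when $p\ge2/3$ and $\lambda\ge1$ (Theorem 3). The constant is $\sqrt{2/\pi}$ in the limit $p\to1$, $\lambda\to\infty$ (Theorem 4). With a margin of one bit, the risk is at most $p^{n-3}$ for all $n$ and $p$ (Theorem 5).

Numbers of samples are tabulated in Appendix A.

## 4 Risk in the General Case

### 4.1 An exact formula

We call $\nu$ *regular* if it is the law of $Q(U)$, where $U$ is uniform on $[0,1+h]$ and $Q$ is continuous and strictly increasing on this interval. Note that $1+h=1/p$.

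**Lemma 1.** *The supremum $R^*(T)$ is unchanged when restricted to regular laws. The same holds with $\rho$ replaced by $\kappa\rho$, for a constant $\kappa\geq1$.*

*Proof.* Any $\nu$ is a weak limit of regular laws $\nu_j$, and the samples can be coupled so as to converge almost surely. Suppose the limiting interval has $\nu$-mass less than $p$. Then so does a slightly larger closed interval $I$. For large $j$, $I$ contains the $j$-th interval and $\nu_j(I)<p$. Fatou's lemma concludes. ∎

For a regular law and $u\in[0,h]$, the *window* $W_u=[a(u),b(u)]$ is defined by $a(u)=Q(u)$ and $b(u)=Q(u+1)$. It has mass $p$. We denote its midpoint by $c(u)$ and its half-length by $r(u)$. Let $X'=(X'_1,\dots,X'_{n-1})$ be independent draws from $\nu$ conditioned on $W_u$, and set
$$g(u)=\mathbb P\big(T(X',a(u))<c(u)<T(X',b(u))\big).$$

Ties are handled by the following fact.

> (∗) For almost every $u$, almost surely, $T$ does not take the value $c(u)$ at any vector whose entries are rational numbers or entries of $X'$.

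Indeed, a fixed $X'$ gives countably many such values, and $c$ is injective. We then apply Fubini's theorem under $\nu^{\otimes(n-1)}$, which dominates each conditional law.

**Theorem 1.** *For every empirical reference $T$ and every regular law $\nu$,*
$$R(T,\nu)=p^n\Big(1+n\int_0^h g(u)\,du\Big). \tag{2}$$

*Proof.* Write $X_i=Q(U_i)$, $A=\max_iU_i-1$ and $B=\min_iU_i$. Let $u^*$ solve $c(u^*)=T$, with $u^*=0$ if $T<c(0)$ and $u^*=h$ if $T>c(h)$.

The interval of mass $p$ centered at $T$ meets the support of $\nu$ exactly in $W_{u^*}$. The event in Definition 2 occurs when all runs lie in the interior of this interval. Almost surely, it is therefore the event $A<u^*<B$, whose indicator is
$$\mathbf 1_{A<B}\,\big(\mathbf 1_{A<u^*}-\mathbf 1_{B\le u^*}\big).$$

The event $A<0$ contributes $p^n$ to the expectation of the first term. On the event $A<B$, each of $A$ and $B$ has density $np^n$ on $(0,h)$.

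- Given $A=u<B$, the sample is distributed, up to order, as $(X',b(u))$. The condition $u<u^*$ means $T>c(u)$.
- Given $A<B=u$, it is distributed as $(X',a(u))$. The condition $u\le u^*$ means $T\ge c(u)$.

Hence
$$R=p^n+np^n\int_0^h\Big[\mathbb P\big(T(X',b)>c\big)-\mathbb P\big(T(X',a)\ge c\big)\Big]du .$$
By monotonicity, the bracket equals $g(u)-\mathbb P\big(T(X',a)=T(X',b)=c\big)$. On this last event, $T(X',z)=c$ for every rational $z\in(a,b)$, so it is negligible by (∗). ∎

*Remark.* Formula (2) is an analogue of the Margulis–Russo formula for pivotal coordinates [Rus81]. A constant reference gives $g=0$ and the midrange gives $g=1$, which recovers both formulas of Wilks.

### 4.2 The median

We use Kleitman's diameter theorem [Kle66]: if $2d<m$, a subset of $\{-1,1\}^m$ of Hamming diameter at most $2d$ has at most $\sum_{i\le d}\binom mi$ elements.

**Theorem 2.** *Let $n=2k+1$ and $\beta=\binom{2k}{k}4^{-k}$. For every $p$ and every equivariant empirical reference $T$,*
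$$R^*(T)\ \ge\ R^*(\mathrm{median})=p^n(1+\lambda\beta).$$

*Proof.* For the median, $g(u)$ is the probability that exactly $k$ entries of $X'$ lie below $c(u)$. This is $\binom{2k}k y^k(1-y)^k\le\beta$, where $y=\mathbb P(X_1'<c(u))$. Equality holds for all $u$ when $\nu$ is uniform. Theorem 1 and Lemma 1 give the value of $R^*(\mathrm{median})$.

Now let $T$ be equivariant and $\nu$ uniform. It suffices to prove that $g\ge\beta$ almost everywhere. Fix $u$ as in (∗) and condition on the distances $|X'_i-c|$. Then $X'$ is uniform on a discrete cube of dimension $2k$, on which the reflection $x\mapsto 2c-x$ is the antipodal map. Almost surely, (∗) holds at all its vertices.

Let $\mathcal E$ be the set of vertices $x$ with $T(x,a)\ge c$. By equivariance, its antipodal set $\mathcal E'$ consists of the vertices with $T(x,b)\le c$. The event defining $g$ is the complement of $\mathcal E\cup\mathcal E'$.

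Suppose that $x\in\mathcal E$ and $x'\in\mathcal E'$ differ in at most one coordinate, say the first. Choose rationals $y\in(x_1,b)$ and $z\in(a,x_1')$. Monotonicity and symmetry give
$$c\le T(x,a)\le T(y,x_2,\dots,x_{2k},z)\le T(b,x_2,\dots,x_{2k},x_1')=T(x',b)\le c,$$
which contradicts (∗).

Thus $\mathcal E$ is at distance at least 2 from its antipodal set, so its diameter is at most $2k-2$. Kleitman's theorem gives $2|\mathcal E|\le4^k-\binom{2k}k$, and therefore $g(u)\ge\beta$. ∎

*Remark.* Symmetry is needed. Taking the single run $X_1$ as reference has risk at most $p^{n-1}$, but it measures agreement with one noisy run instead of a central value.

**Application.** For $p=0.99$ at 95% confidence, the median needs 313 runs. A fixed reference needs 299, and Wilks' bound would require 473.

## 5 Risk of the Mean

Let $\nu$ be regular and $N=n-1$. For a given window, set
$$Y_i=\frac{X_i'-c(u)}{r(u)}\in[-1,1],\qquad S=Y_1+\dots+Y_N .$$
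We write $Y$ for a generic summand, and $m(u)$, $v(u)$, $V(u)$ for its mean, second moment and variance. When $T=\hat\mu$,
$$g(u)=\mathbb P(|S|<1). \tag{3}$$
This is a small-ball probability of Littlewood–Offord type. It is positive, because $Y$ charges every neighborhood of 0. Hence $R(\hat\mu,\nu)>p^n$ for *every* regular law.

The conditional mean of the window is $\int_u^{u+1}Q=c+rm$, so that
$$(c+rm)'=2r. \tag{4}$$

We use the Berry–Esseen inequality, whose constant is below $1/2$ [She11], in the following form. Let $\Sigma$ be a sum of $k$ i.i.d. variables of variance $\sigma^2>0$ with values in an interval of length $d$. Let $\Gamma$ be normal with the mean and variance of $\Sigma$. Then, for every interval $I$,
$$|\mathbb P(\Sigma\in I)-\mathbb P(\Gamma\in I)|\le\frac{d}{\sigma\sqrt k},\qquad\text{hence}\qquad \mathbb P(\Sigma\in I)\le\frac{|I|/\sqrt{2\pi}+d}{\sigma\sqrt k}. \tag{5}$$

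### 5.1 Order of magnitude

A large value of $g(u)$ requires a window whose mass is concentrated near its midpoint. The next lemma shows that only a short range of windows can have this property.

**Lemma 2.** *Let $p\ge2/3$.*

1. *For every $u$, $g\le5/\sqrt{Nv}$ and $N|m|\le1+\sqrt{Nv/g}$.*
2. *For $u_1<u_2$, with subscripts denoting values at these points,*
$$\max(v_1,v_2)\ge\frac{u_2-u_1}5,\qquad (c_2-c_1)^2\le4(r_1^2v_1+r_2^2v_2).$$
3. *For every measurable $E\subset[0,h]$, $\ n\int_Eg\le32\sqrt{n|E|}$.*

*Proof.* (1) When $N|m|>1$, Chebyshev's inequality gives $g\le NV/(N|m|-1)^2$. This implies the second bound. The first follows from (5) if $V\ge v/2$. Otherwise $m^2>v/2>V$, and we may assume $Nv\ge25$. Then $N|m|\ge2$, and $g\le4V/(Nm^2)\le4/N\le4/\sqrt{Nv}$.

(2) Let $\ell=u_2-u_1\le h\le1/2$ and $\Delta=c_2-c_1$. We have:

- $c_1-Q\ge r_2-\Delta$ on $[u_1,u_2]$;
- $Q-c_2\ge r_1-\Delta$ on $[u_1+1,u_2+1]$;
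- $(Q-c_1)^2+(Q-c_2)^2\ge\Delta^2/2$ on $[u_2,u_1+1]$.

Integrating the squares,
$$r_1^2v_1+r_2^2v_2\ \ge\ \sum_{j=1,2}\Big[\ell\,(r_j-\Delta)_+^2+(1-\ell)\frac{\Delta^2}4\Big].$$
The right side is at least $\Delta^2/4$. It is also at least $\ell(r_1^2+r_2^2)/5$, because $1-\ell\ge\ell$ and $(r-\Delta)_+^2+\Delta^2/4\ge r^2/5$ by Cauchy–Schwarz.

(3) By part 2, the set $\{v\le t\}$ has measure at most $5t$. Hence $\int_Ev^{-1/2}\le\int_0^{|E|}\sqrt{5/x}\,dx=2\sqrt{5|E|}$. Part 1 and $N\ge n/2$ give the claim, since $10\sqrt{10}<32$. ∎

**Theorem 3.** *If $p\ge2/3$ and $\lambda\ge1$, then*
$$p^n\Big(1+\frac{\sqrt\lambda}{32}\Big)\le R^*(\hat\mu)\le p^n\big(1+32\sqrt\lambda\big).$$

*Proof.* The upper bound follows from Lemma 1, Theorem 1 and Lemma 2(3).

For the lower bound, we build a law $\nu_h$ in which every window has its mean at its midpoint. Set
$$Q(u)=-1-h+2u,\qquad Q(u+1)=1-h+2u\qquad(0\le u\le h).$$
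On $[h,1]$, take a continuous, strictly increasing interpolation that is antisymmetric about $(1+h)/2$ and satisfies $\int_h^1|Q|\le h^2$. For small $h$, this describes an almost constant output with two rare, narrow clusters of outliers.

Here $r=1$ and $c=2u-h$. Since $m(h/2)=0$, equation (4) gives $m=0$ everywhere. Differentiating $v=\int_u^{u+1}(Q-c)^2$ then shows that $v$ is constant. Evaluating it at $h/2$ gives
$$h(1-h)^2\le v\le h+h^2. \tag{6}$$
In each window the outer clusters have total conditional mass $h$, and $|c|\le h$. Therefore $\mathbb E|Y|\le h+(h^2+h)\le3h$.

Let $Y_n$ be a further independent copy and $S_n=S+Y_n$. By exchangeability, and since $\mathbb EY_n=0$,
$$\mathbb E|S_n|=n\,\mathbb E\big[Y_n(\operatorname{sgn}S_n-\operatorname{sgn}S)\big]\le2n\,\mathbb E|Y|\;\mathbb P(|S|<1)\le6\lambda g(u).$$
On the other hand, $nv\ge\lambda/4\ge1/4$, so $\mathbb ES_n^4\le nv+3(nv)^2\le7(nv)^2$. Hölder's inequality gives
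$$\mathbb E|S_n|\ge\frac{(\mathbb ES_n^2)^{3/2}}{(\mathbb ES_n^4)^{1/2}}\ge\sqrt{\lambda/28}.$$
Thus $\lambda g(u)\ge\sqrt\lambda/32$ for all $u$, and (2) concludes. ∎

### 5.2 The sharp constant

In this section, limits are taken as $h\to0$ and $\lambda\to\infty$, at arbitrary relative rates.

**Theorem 4.** *As $p\to1$ and $\lambda\to\infty$,*
$$R^*(\hat\mu)\sim\sqrt{\frac{2\lambda}\pi}\;p^n .$$

Inequality (5) alone is not enough, because its error has the same order as the probability (3). Moreover, $S$ can be nearly lattice-valued, and the probability then depends on how many lattice points fall in $(-1,1)$. The following lemma gives conditions under which this effect disappears.

**Lemma 3.** *Fix $K,\delta>0$. Let $Y\in[-1,1]$ have variance $V$, and suppose that:*

*(i) each of $D_+=[1-Kh,1]$ and $D_-=[-1,-1+Kh]$ has probability at least $\delta h$;*

*(ii) some interval $J$ of length at most $Kh$ satisfies $\mathbb P(Y\in J)\ge\delta h$ and $\operatorname{Var}(Y\mid Y\in J)\ge\delta h^2$.*

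*Then the sum $S$ of $N$ independent copies of $Y$ satisfies, uniformly over such $Y$,*
$$\mathbb P(|S|<1)\le\sqrt{\frac{2}{\pi NV}}+o(\lambda^{-1/2}),$$
*with equality if $\mathbb EY=0$.*

*Proof.* By (i), $V\ge\delta h/2$ for small $h$. By (5), a sum of at least $n/3$ copies therefore falls in any given interval of length 2 with probability $O(\lambda^{-1/2})$.

**Step 1: short intervals are negligible.** Fix an integer $k$. By Chebyshev's inequality, except with probability $O(1/\lambda)$, at least $k$ of the first $\lfloor N/2\rfloor$ summands lie in $J$. Condition on which summands of this first half lie in $J$, and on all its values except the first $k$ in $J$.

Then $S$ is a constant plus $S'+S''$, where $S'$ is a sum of $k$ independent copies of $Y$ conditioned on $J$, and $S''$ is the independent sum of the second half. The range of $S'$ has length at most $kKh\le1$ for small $h$.

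For $S$ to lie in a given interval of length $Kh$, $S''$ must lie in a given interval of length 2. This has probability $O(\lambda^{-1/2})$, with a constant independent of $k$. Given $S''$, the remaining condition on $S'$ has probability at most $2K/\sqrt{k\delta}$ by (5). Since $k$ is arbitrary,
$$\sup_x\mathbb P(x\le S\le x+Kh)=o(\lambda^{-1/2}). \tag{7}$$

**Step 2: invariance under a shift by 2.** Let $f(x)=\mathbb P(|S-x|<1)$. Add a copy $Y_n$ and let $E=\{|S+Y_n-x|<1\}$. Let $M_\pm$ count the variables $Y_1,\dots,Y_n$ that lie in $D_\pm$. By exchangeability,
$$\mathbb P(E\mid Y_n\in D_\pm)=\mathbb E\big[\mathbf 1_E\,M_\pm/\mathbb EM_\pm\big].$$
By Cauchy–Schwarz, the right side differs from $\mathbb P(E)$ by at most $\sqrt{\mathbb P(E)/\mathbb EM_\pm}=O(\lambda^{-3/4})$. By (7), the left side is $f(x\mp1)+o(\lambda^{-1/2})$. Hence $f(x+2)=f(x)+o(\lambda^{-1/2})$, uniformly in $x$.

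**Step 3: averaging.** For fixed $k$, Steps 1 and 2 give
$$k\,f(0)=\mathbb P(-1<S<2k-1)+o(\lambda^{-1/2}).$$
By (5), the probability on the right is at most $(2k/\sqrt{2\pi}+2)/\sqrt{NV}$. If $\mathbb EY=0$, it is also at least $(2k/\sqrt{2\pi}-2-o(1))/\sqrt{NV}$. We divide by $k$ and let $k\to\infty$. ∎

*Proof of Theorem 4.* Fix a small $\varepsilon>0$. Implied constants may depend on $\varepsilon$, but not on the law.

**Lower bound.** Take the law $\nu_h$ and $\varepsilon h\le u\le(1-\varepsilon)h$. Then $Y$ spreads mass $u$ uniformly on $[1-2u,1]$, and mass $h-u$ uniformly on $[-1,-1+2(h-u)]$. Lemma 3 applies, with $m=0$ and $V\sim h$ by (6). Thus $g(u)\sim\sqrt{2/(\pi\lambda)}$ uniformly in this range, and
$$n\int_0^hg\ge(1-2\varepsilon-o(1))\sqrt{2\lambda/\pi}.$$

**Upper bound.** Let $\nu$ be any regular law and $G=\{u:g(u)\ge\varepsilon/\sqrt\lambda\}$. The complement of $G$ contributes at most $\varepsilon\sqrt\lambda$ to $n\int g$. We may assume that $G$ is nonempty. Let $u_-=\inf G$, $u_+=\sup G$ and $L=u_+-u_-\le h$. We show that Lemma 3 applies on all but a small part of $G$.

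On $G$, Lemma 2(1) gives $v=O(h)$ and $m=O(\lambda^{3/4}/n)=o(h)$. By Lemma 2(2), any two points of $G$ satisfy $|c_2-c_1|=O(\sqrt h)\max(r_1,r_2)$. Since $a$ and $b$ are increasing, $r$ varies no more than $c$ does. After rescaling $\nu$, which leaves $g$ unchanged, we thus have $r=1+o(1)$ on $[u_-,u_+]$. Integrating (4) now gives
$$(a_2-a_1)+(b_2-b_1)=4(u_2-u_1)+o(h)\qquad(u_1<u_2\text{ in }G). \tag{8}$$

In particular, $a$ and $b$ each vary by at most $5h$ on $[u_-,u_+]$. For $u\in G$, the variable $Y$ therefore has mass at least $u-u_-$ within $6h$ of $1$, and at least $u_+-u$ within $6h$ of $-1$. Since $m=o(1)$,
$$V(u)\ge(1-o(1))\,L\qquad(u\in G). \tag{9}$$
Condition (i) holds with $K=6$ and any $\delta\le\varepsilon$, unless $u$ is within $\varepsilon h$ of $u_-$ or $u_+$.

For condition (ii), choose a maximal $\varepsilon h$-separated subset $t_1<\dots<t_M$ of $G$. Set $t_i=-\infty$ for $i<1$ and $t_i=+\infty$ for $i>M$. For each $j$ with $2\le j\le M-2$, (8) shows that one of the following cases occurs.

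- **Case 1:** $b(t_{j+1})-b(t_j)\ge\varepsilon h$. Every window with $u\in G$ and $u\ge t_{j+2}$ contains $[b(t_{j-1}),b(t_{j+2})]$. This interval has length at most $5h$ and conditional mass at most $h$. It contains two parts of conditional mass at least $\varepsilon h$ each, at distance at least $\varepsilon h$ from each other. The variance conditioned on it is thus at least $\varepsilon^4h^2$. So (ii) holds with $K=6$ and $\delta=\varepsilon^4/2$.
- **Case 2:** $a(t_{j+1})-a(t_j)\ge\varepsilon h$. The same argument, applied to $[a(t_{j-1}),a(t_{j+2})]$, gives (ii) for all $u\in G$ with $u\le t_{j-1}$.

Let $j$ be the first index in Case 1, or $j=M-1$ if there is none. If $j\ge3$, the index $j-1$ is in Case 2. Hence (ii) holds on $G$ outside $(t_{j-2},t_{j+2})$. By maximality, the remaining points of $G$ lie within $\varepsilon h$ of one of at most five points $t_i$.

Conditions (i) and (ii) therefore hold on $G$ outside a set of measure at most $12\varepsilon h$. On this exceptional set we use Lemma 2(3). On the rest of $G$, whose measure is at most $L$, we use Lemma 3 and (9). Altogether,
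$$n\int_0^hg\ \le\ \sqrt{\frac{2nL}{\pi}}+\big(\varepsilon+32\sqrt{12\varepsilon}+o(1)\big)\sqrt\lambda .$$
Since $nL\le\lambda$ and $\varepsilon$ is arbitrary, Theorem 1 and Lemma 1 conclude. ∎

**Corollary.** *As $p\to1$ and $\alpha\to0$, the smallest $n$ with $R^*(\hat\mu)\le\alpha$ satisfies*
$$n\ln\frac1p=\ln\frac1\alpha+\frac12\ln\ln\frac1\alpha+\frac12\ln\frac2\pi+o(1).$$

*Proof.* Let $x=n\ln(1/p)$. Since $R^*\ge p^n$, only values $x\ge\ln(1/\alpha)$ matter. Uniformly over these, $\lambda\sim x$ and $\ln R^*=-x+\frac12\ln(2x/\pi)+o(1)$. Consecutive values of $x$ differ by $o(1)$, and solving for $x$ gives the result. ∎

The coefficient of $\ln\ln(1/\alpha)$ is $0$ for a fixed reference and $1$ in Wilks' two-sided bound.

*Remark.* For absolute errors, Theorem 4 also holds for the integer estimator $\hat s_B$. Under $\nu_h$, the event $A<u^*<B$ implies $\rho<1$ unless $u^*\in\{0,h\}$. Hence $\mathbb P(\rho<1)\ge R-2p^n$. Now rescale $\nu_h$ so that its windows have half-length $(1+\eta)2^{-s}$, with $s$ an integer and $\eta>0$. Bit $s$ is not significant for any reference value. As $\eta\to0$, the probability that it passes the test tends to the above $\mathbb P(\rho<1)$.

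### 5.3 Safety margin

A practitioner who wishes to keep the mean can instead give up $\log_2\kappa$ bits, which multiplies the radius by $\kappa$.

**Theorem 5.** *For every law $\nu$, all $n$ and $p$, and every $\kappa>1$,*
$$\mathbb P\big(\nu[\hat\mu-\kappa\rho,\hat\mu+\kappa\rho]<p\big)\ \le\ p^n\Big(1+h\,\frac{\kappa+1}{\kappa-1}\Big)\ \le\ p^{\,n-\frac{\kappa+1}{\kappa-1}} .$$

*Proof.* By Lemma 1, we may take $\nu$ regular. Let $\theta=(\kappa-1)/(\kappa+1)$. For $|\tau|\le\theta$, the function $c_\tau=c+\tau r$ is a convex combination of $a$ and $b$, so it is continuous and strictly increasing. Define $u_\tau$ as $u^*$ was defined, with $c_\tau$ in place of $c$.

Suppose some run is at least $b(u_\tau)$. Almost surely $u_\tau<h$ in this case, so $\hat\mu\le c_\tau(u_\tau)$. With all functions evaluated at $u_\tau$,
$$\rho\ge b-\hat\mu\ge(1-\theta)r,\qquad\text{hence}\qquad\kappa\rho\ge(1+\theta)r\ge\hat\mu-a .$$
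The enlarged interval then contains $W_{u_\tau}$, and has mass at least $p$. The case of a run at most $a(u_\tau)$ is symmetric. The event to be bounded thus implies $A<u_\tau<B$.

The computation in Theorem 1 applies unchanged to $c_\tau$, and gives
$$\mathbb P(A<u_\tau<B)=p^n\Big(1+n\int_0^h\mathbb P(|S-n\tau|<1)\,du\Big).$$
Averaged over $\tau$ uniform in $[-\theta,\theta]$, the integrand is at most $1/(n\theta)$. This proves the first inequality. The second follows from $1+h/\theta\le(1+h)^{1/\theta}$. ∎

**Application.** With $\kappa=2$, reporting $\hat s_B-1$ from $\lceil\ln\alpha/\ln p\rceil+3$ runs is valid for every output law.

The code_aster study of [S+18] uses $p=1-\alpha=0.995$ and 1058 runs. By (1), the worst risk of its mean-based estimator is at least 0.99%, instead of 0.5%. The nominal level is recovered with 1061 runs and a one-bit margin, or with 1083 runs and the median. The estimator based on the IEEE result, also reported in that study, has a fixed reference and is unaffected.

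## 6 Conclusion and Future Works

Taking the reference from the sample changes the confidence level of the Bernoulli estimator. For large $\lambda$ and $p\ge2/3$, the mean multiplies the worst risk by a factor of order $\sqrt\lambda$. For large odd $n$, the median multiplies it by about $1+\lambda\sqrt{2/(\pi n)}$, which is the least possible among equivariant empirical references.

Several limitations remain. First, we have not determined $R^*(\hat\mu)$ exactly for finite $n$, nor its asymptotic constant for fixed $p$. The constant 32 in Theorem 3 is too large for practical use, so sample sizes should be taken from Theorem 2, Theorem 5 or Wilks' bound. Second, Theorem 2 covers only odd $n$, and its optimality statement concerns fractional ranks. Finally, our argument uses the fact that windows form a totally ordered family. Certifying several outputs of a program jointly would require a different approach.

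## Appendix A: Tabulated Numbers of Samples

The table gives numbers of runs that guarantee probability $p$ at confidence level $1-\alpha$ for every output law. For the mean without margin, the smallest valid $n$ lies in the range shown, whose ends come from (1) and from Wilks' bound.

| $p$ | $1-\alpha$ | Fixed reference | Median (smallest odd $n$) | Mean | Mean, one-bit margin (sufficient) |
|---|---|---|---|---|---|
| 0.9 | 0.95 | 29 | 33 | 35 to 46 | 32 |
| 0.99 | 0.95 | 299 | 313 | 366 to 473 | 302 |
| 0.995 | 0.995 | 1058 | 1083 | 1196 to 1483 | 1061 |
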